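# Limits of Stationary Gaussian Priors for Covariate-Based Intensity Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent Bayesian methods for covariate-driven point processes map $d$ Gaussian covariates to the unit cube and model the log-intensity there by a Gaussian process. We show that this limits the contraction rate even when the true intensity is log-linear in the original covariates. At such a non-constant truth, the rescaled $\alpha$-regular priors of Dolmeta and Giordano cannot improve on $n^{-1/(2\alpha+d)}$ by any power of $n$. For one covariate, on a domain of dimension at least two, we prove a lower bound that holds simultaneously for all stationary Gaussian priors on the log-intensity, and hence for hierarchical and empirical Bayes versions: rates $n^{-a}$ and $n^{-a'}$ in the empirical $L^1$ and Hellinger distances must satisfy $2a+a'\le1$. Suitably tuned squared exponential priors attain a segment of this boundary. The best Hellinger exponent is therefore exactly $1/3$, and the best $L^1$ exponent lies between $3/8$ and $2/5$.

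**Keywords.** Cox process; frequentist analysis of Bayesian procedures; lower bound; stationary Gaussian prior

## 1 Introduction

The basic model for the effect of a Gaussian covariate field $\tilde Z$ on a point pattern is the log-Gaussian Cox process [18], with intensity $\exp(\beta_0+\beta^T\tilde Z(x))$. Nonparametric methods replace the exponential by an unknown function. Guan [15] proved consistency of kernel estimators over increasing domains, and Giordano, Kirichenko and Rousseau [13] obtained the first posterior contraction rates.

Dolmeta and Giordano [8] showed that a large class of rescaled Gaussian priors, including Matérn processes, attains the minimax rate $n^{-\alpha/(2\alpha+d)}$ for $\alpha$-smooth intensities. Extensions are given in [9]. Both papers work on $[0,1]^d$, to which Gaussian covariates are first mapped by the normal distribution function $\phi$. Since $\phi$ is invertible, this step is regarded as entailing no loss of generality. However, smoothness is then required on the cube, where the log-linear model becomes $\beta_0+\beta^T\phi^{-1}(z)$ and is singular at the boundary. The existing theorems thus exclude the model that they are meant to generalise.

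In this paper we ask how far they can be extended to cover it. Theorem 4 shows that, with the exponential link, the priors of [8] have exponent at most $1/(2\alpha+d)$ at a non-constant log-linear truth. One may hope to repair this with another kernel or with data-driven hyperparameters. Our main result, Theorem 5, determines a limit to all such repairs, for one covariate and ambient dimension at least two. No stationary Gaussian prior on the log-intensity, however it is selected, has empirical $L^1$ exponent above $2/5$ or Hellinger exponent above $1/3$. Theorem 7 shows that the underlying trade-off is sharp along a segment. Proposition 8 restores the rate of [8], in empirical distance, by adding a non-stationary term to the prior.

Lower bounds for a given Gaussian prior go back to Castillo [7], whose prior mass method we follow for Theorem 4. Bounds over all Gaussian priors were obtained in [1, 14]. These concern the conjugate white noise model and a worst case over a class of functions. Theorem 5 instead concerns a single fixed truth, a non-conjugate likelihood and data-dependent priors. Its main tool, Lemma 10, bounds what a stationary prior can resolve at an endpoint in terms of its variability at one interior point. This is related to the endpoint inequalities of Halász, Kós and Erdélyi for exponential sums [11, 16], and to the bounds of Avron et al. [2] on kernel leverage functions in terms of the effective dimension. Theorem 7 uses the flat limit of Gaussian processes, studied in [3].

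## 2 Lower bounds for covariate-based intensity estimation

### 2.1 Observation model

Let $\mathcal W_n=[-n^{1/D}/2,n^{1/D}/2]^D$, and let $Z$ be a random field on $\mathbb R^D$ with values in $(0,1)^d$. We observe the restriction $Z^{(n)}$ of $Z$ to $\mathcal W_n$, and a point process $N^{(n)}$ on $\mathcal W_n$. Given $Z^{(n)}$, the latter is Poisson with intensity $\rho(Z(x))$. We write $P^{(n)}_\rho$ for the law of the data and $E^{(n)}_\rho$ for the associated expectation.

Let $\mu$ and $N$ be the images under $Z$ of Lebesgue measure on $\mathcal W_n$ and of $N^{(n)}$. Up to a constant, the log-likelihood of $\rho=e^w$ is
$$l(w)=\int w\,dN-\int e^w\,d\mu .$$
The empirical $L^1$ and Hellinger distances from the ground truth $\rho_0$ are
$$\Delta_1(\rho)=\frac1n\int|\rho-\rho_0|\,d\mu,\qquad \Delta_H(\rho)^2=\frac1n\int(\sqrt\rho-\sqrt{\rho_0})^2\,d\mu .$$
The first is the prediction loss of [8, 13]. Both compare spatial intensities, so neither depends on how the covariates are parametrised.

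### 2.2 Assumptions on the covariates and the ground truth

We use the Gaussian covariates of [8].

**Condition 1.** *$Z=(\phi(\tilde Z^{(1)}),\dots,\phi(\tilde Z^{(d)}))$, where the $\tilde Z^{(h)}$ are independent, centred, stationary Gaussian fields with continuous paths, unit variance and integrable covariances.*

We apply $\phi^{-1}$ to vectors componentwise. For $d=1$, we denote the covariance by $r$ and allow the following ground truths.

**Condition 2.** *$\rho_0=e^{w_0}$ with $w_0=v\circ\phi^{-1}$, where $v\in C^2(\mathbb R)$ has bounded first and second derivatives and $\log|v'(t)|=o(t^2)$ as $t\to-\infty$.*

This covers $v(t)=\beta_0+\beta t$ with $\beta\neq0$. It also covers the logistic intensity and $v=\arctan$, so unboundedness of $\rho_0$ is not the source of the difficulty.

### 2.3 Prior specification

**Condition 3.** *$\tilde W$ is a centred Gaussian element of $C([0,1]^d)$. Its reproducing kernel Hilbert space (RKHS) equals $H^\alpha([0,1]^d)$, with equivalent norms, for some $\alpha>\max(1,d/2)$.*

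The base priors of [8] satisfy this condition. The rescaled prior studied there is the law of
$$\exp\big(n^{-d/(4\alpha+2d)}\tilde W\big).\tag{1}$$

For $d=1$, let $\mathcal G$ be the set of laws of $\exp(c_0+W)$ on $[0,1]$. Here $c_0\in\mathbb R$, and $W$ is any centred stationary Gaussian process on $\mathbb R$ with continuous paths. The variance, length-scale and spectral measure of $W$ are unrestricted.

### 2.4 Main results

We begin with the prior (1), in all dimensions.

**Theorem 4.** *Assume Conditions 1 and 3, and let $\Pi_n$ be the law of (1). Let $\rho_0=\exp(\beta_0+\beta^T\phi^{-1})$ with $\beta\ne0$. Then, for every $a>1/(2\alpha+d)$,*
$$E^{(n)}_{\rho_0}\Big[\Pi_n\Big(\rho:\min\{\|\rho-\rho_0\|_{L^1},\Delta_1(\rho)\}\le n^{-a}\,\Big|\,N^{(n)},Z^{(n)}\Big)\Big]\to0 .$$

Thus the attainable exponent tends to zero as the prior becomes smoother, although the truth is analytic in the original covariates. Our main result treats all stationary priors at once.

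**Theorem 5.** *Let $d=1$ and $D\ge2$, and assume Conditions 1 and 2. Let $a,a'>0$ satisfy $2a+a'>1$. Then, on an event of $P^{(n)}_{\rho_0}$-probability tending to one,*
$$\Pi\Big(\rho:\Delta_1(\rho)\le n^{-a},\ \Delta_H(\rho)\le n^{-a'}\,\Big|\,N^{(n)},Z^{(n)}\Big)\le\frac1{\log n}\qquad\text{for all }\Pi\in\mathcal G .$$

**Corollary 6.** *In the setting of Theorem 5, use any sequence of priors in $\mathcal G$, possibly selected from the data, or any sequence of mixtures over $\mathcal G$. For every $\epsilon>0$, the posterior probabilities of*
$$\{\Delta_1(\rho)\le n^{-2/5-\epsilon}\}\qquad\text{and}\qquad\{\Delta_H(\rho)\le n^{-1/3-\epsilon}\}$$
*tend to zero in probability. If $1-r(x)\gtrsim|x|^\nu$ near the origin for some $\nu<D$, the same holds for $\{\|\rho-\rho_0\|_{L^1}\le n^{-2/5-\epsilon}\}$.*

The last assumption is automatic when $D\ge3$. In the plane it holds, for instance, for the exponential covariance.

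The next result shows that the line $2a+a'=1$ is attained for $1/4\le a'<1/3$.

**Theorem 7.** *Let $d=1$ and $D\geq 2$, assume Conditions 1 and 2, and fix $\theta\in[1/4,1/3)$. There are priors $\Pi_n\in\mathcal G$ with squared exponential covariances such that, for every $\epsilon>0$,*
$$E^{(n)}_{\rho_0}\Big[\Pi_n\Big(\rho:\Delta_1(\rho)\le n^{-(1-\theta)/2+\epsilon},\ \Delta_H(\rho)\le n^{-\theta+\epsilon}\,\Big|\,N^{(n)},Z^{(n)}\Big)\Big]\to1 .$$
*Their hyperparameters may depend on $\rho_0$ and $r$, but not on the data.*

Hence the supremum of the Hellinger exponents attainable over $\mathcal G$ is exactly $1/3$. Taking $\theta=1/4$ places the corresponding supremum for $\Delta_1$ in $[3/8,2/5]$.

These rates do not reflect the difficulty of the statistical problem, as a non-stationary Gaussian prior shows.

**Proposition 8.** *Assume Conditions 1 and 3, and let $\rho_0=\exp(\beta^T\phi^{-1}+f_0)$ with $\beta\in\mathbb R^d$ and $f_0\in H^\alpha([0,1]^d)$. Let $\Pi_n$ be the law of $\exp(B^T\phi^{-1}+n^{-d/(4\alpha+2d)}\tilde W)$, where $B\sim N_d(0,I)$ is independent of $\tilde W$. Then, for $M$ large enough,*
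$$E^{(n)}_{\rho_0}\Big[\Pi_n\Big(\rho:\Delta_1(\rho)>Mn^{-\alpha/(2\alpha+d)}\,\Big|\,N^{(n)},Z^{(n)}\Big)\Big]\to0 .$$

For $d=1$, $D\ge2$ and $\alpha>2$, Corollary 6 shows that no prior in $\mathcal G$, and no mixture of such priors, attains this rate on the same class.

## 3 Concluding discussion

Our results do not contradict [8], whose ground truths are smooth on the closed cube. They show that this assumption is substantive: a $C^1$ log-intensity on $[0,1]$ must have derivative $O(e^{-t^2/2})$ on the original scale. In the setting of Theorem 5, adapting the hyperparameters of a stationary kernel cannot remove the resulting loss. For log-linear tails, a simple remedy is to keep a linear term in the untransformed covariates.

We have not determined the best $L^1$ exponent within $[3/8,2/5]$. We also leave open the analogue of Theorem 5 for several covariates and for other link functions. Our proof uses the discreteness of the zeros of entire functions of one variable, and the log-concavity of the posterior.

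## 4 Proofs

### 4.1 Preliminaries

We regard priors as laws of $w=\log\rho$. We write $A\preceq B$ if $A\le n^{o(1)}B$, with a deterministic factor $n^{o(1)}$. Bounds involving the data are understood to hold on events of probability tending to one.

Set $\xi=N-\rho_0\mu$ and $\Psi(t)=e^t-1-t$. Then
$$l(w)-l(w_0)=\int(w-w_0)\,d\xi-\int\rho_0\Psi(w-w_0)\,d\mu,\tag{2}$$
and
$$\Psi(t)\ge\frac{t^2}{2+2|t|},\qquad\Psi(t)\ge(e^{t/2}-1)^2.\tag{3}$$

We have $E\int f\,d\mu=n\int f$. Expansion in Hermite polynomials gives Gebelein's inequality, namely that the covariance of $f(Z(x))$ and $f(Z(y))$ is at most $\|f\|_{L^2}^2$ times the largest modulus of the covariances of the $\tilde Z^{(h)}$ at lag $x-y$. Hence
$$\operatorname{Var}\int f\,d\mu\lesssim n\|f\|_{L^2}^2.\tag{4}$$
In particular $\int\rho_0\,d\mu\lesssim n$, and so
$$\Delta_H^2\le\Delta_1\lesssim\Delta_H+\Delta_H^2.\tag{5}$$

The Borell–TIS inequality and a union bound over unit cubes give $\max_h\sup_{\mathcal W_n}|\tilde Z^{(h)}|\le T_n:=\sqrt{2\log n}+\log\log n$. Thus, on the support of $\mu$, we have $|w_0|\lesssim\sqrt{\log n}$ and $\rho_0^{\pm1}\preceq1$.

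Put $\varphi=\phi'$ and $q(z)=z(1-z)$. Mills' ratio gives $\varphi(\phi^{-1}(z))\simeq q(z)(1+|\phi^{-1}(z)|)$, whence $|(\phi^{-1})^{(j)}|\lesssim q^{-j}$ for $j\ge1$. Under Condition 2, it follows that $|w_0^{(j)}|\lesssim q^{-j}$ for $j=1,2$. For small $u>0$, let $w_{0,u}$ be $w_0$ with each argument $z_h$ replaced by $u+(1-2u)z_h$. In Theorems 4 and 7 this satisfies
$$|w_{0,u}(z)-w_0(z)|\lesssim\sum_{h}\log\Big(1+\frac u{q(z_h)}\Big),\qquad\|w_{0,u}\|_\infty\lesssim\sqrt{\log(1/u)}.\tag{6}$$

### 4.2 Proof of Theorem 4

Assume $\beta_1\ne0$, and set $u=n^{-1/(2\alpha+d)}$. Define
$$\mathcal F_A=\{w_1+w_2:\|w_1\|_{H^\alpha}\le A,\ \|w_2\|_\infty\le u^\alpha\}.$$
We use the standard consequences of the small ball estimate of [17], the Cameron–Martin theorem and Borell's inequality; see [8, Section 4] and [12, Chapter 11]. For $f\in H^\alpha$ and $A$ large enough,
$$\Pi_n(\|w-f\|_\infty\le u^\alpha)\ge e^{-Cnu^{2\alpha}(1+\|f\|_{H^\alpha}^2)},\qquad\Pi_n(\mathcal F_A^c)\le e^{-cnu^{2\alpha}A^2}.\tag{7}$$

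The derivative bounds above give $\|w_{0,u}\|^2_{H^j}\lesssim u^{1-2j}$ for integers $j\ge1$, and by interpolation for $j=\alpha$. So the ball in (7) centred at $w_{0,u}$ has prior mass at least $e^{-Cnu}$. By (6) and Markov's inequality, $\int(w_{0,u}-w_0)^2d\mu\preceq nu$. Applying Jensen's inequality over this ball, and Chebyshev's inequality to the first term of (2), we get
$$\int e^{l(w)-l(w_0)}\,d\Pi_n(w)\ge\exp(-n^{1+o(1)}u).$$
Fix a small $\gamma>0$, and take $A^2=n^\gamma u^{1-2\alpha}$. Then $\Pi_n(\mathcal F_A^c)\le\exp(-cn^{1+\gamma}u)$. Since likelihood ratios have mean one, the posterior mass of $\mathcal F_A^c$ tends to zero.

It remains to bound the error of $w=w_1+w_2\in\mathcal F_A$ from below. Let $\delta=un^{-2\gamma}$, with $\gamma$ so small that $n\delta^d\to\infty$. Take $\simeq\delta^{1-d}$ disjoint cubes $Q$ of side $\delta$, adjacent to the face $z_1=0$, with all other coordinates in $[1/4,3/4]$.

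The Bramble–Hilbert lemma [10] and the Sobolev embedding provide polynomials $p_Q$ of degree less than $\alpha$ with $\|w_1-p_Q\|_{L^\infty(Q)}\lesssim\delta^{\alpha-d/2}|w_1|_{H^\alpha(Q)}$. Therefore
$$\sum_Q\|w_1-p_Q\|^2_{L^\infty(Q)}\lesssim\delta^{2\alpha-d}A^2\le\delta^{1-d}n^{-\gamma}.$$
Hence $\|w-p_Q\|_{L^\infty(Q)}\le1/\log n$ for all but a vanishing fraction of the cubes.

Rescale $Q$ to the unit cube, with coordinates $y$. For suitable constants $c_Q$, Mills' ratio gives $\sqrt{2\log(1/\delta)}\,(w_0-c_Q)\to\beta_1\log y_1$, uniformly in $Q$ and over $\{y_1\ge1/2\}$. On the latter set, consider the functions $p-\beta_1\log y_1$ with $\deg p<\alpha$. Their supremum norms are bounded away from zero. They lie in a finite-dimensional space of smooth functions, so their Lipschitz constants are at most a fixed multiple of these norms. Consequently there are $c>0$ and a fixed finite partition into boxes such that each of these functions has modulus at least $c$ throughout some box.

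Thus all but a vanishing fraction of the cubes contain a box on which $|w-w_0|\gtrsim1/\sqrt{\log n}$, and hence $|\rho-\rho_0|\succeq1$. By (4), a given box $Q'$ has $\mu(Q')<n|Q'|/2$ with probability $O(1/(n\delta^d))$. So only a vanishing fraction of the cubes contain such a deficient box. Both errors are therefore $\succeq\delta$, uniformly over $\mathcal F_A$. Taking $\gamma$ small enough completes the proof. ∎

### 4.3 Two lemmas

The first lemma uses Berman's Fourier method for local times [4].

**Lemma 9.** *Assume Condition 1 with $d=1$ and $D\ge2$. Then $d\mu=n\ell\,dz$ with $\|\ell-1\|_{L^2}^2\preceq1/n$. If $1-r(x)\gtrsim|x|^\nu$ near the origin for some $\nu<D$, then also $\|\ell\|_\infty\preceq1$.*

*Proof.* Since $r$ is continuous and integrable, it has a spectral density. It follows that $\{r>1/2\}$ is bounded and that $1-r(x)\gtrsim|x|^\nu$ on this set, with $\nu=2$ in general and with the given $\nu$ under the extra assumption.

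Let $\tilde\mu$ be the occupation measure of $\tilde Z$ on $\mathcal W_n$, divided by $n$. Let $Y_s$ be the Fourier transform of $e^{st}(\tilde\mu(dt)-\varphi(t)dt)$. Then
$$E|Y_s(\lambda)|^2\le\frac{e^{s^2-\lambda^2}}n\int_{\mathbb R^D}\big|e^{r(x)(s^2+\lambda^2)}-1\big|\,dx\lesssim\frac{e^{2s^2}}n(1+|\lambda|)^{-2D/\nu}.$$
Indeed, after multiplication by $e^{s^2-\lambda^2}$, the integrand is $\lesssim|r(x)|e^{2s^2-\lambda^2/4}$ where $r\le1/2$. Elsewhere it is at most $e^{2s^2-c|x|^\nu\lambda^2}$.

As $2D/\nu>1$, Plancherel's theorem shows that $\tilde\mu$ has a density, which we write as $\tilde\ell=\varphi\cdot(\ell\circ\phi)$. For $j\in\mathbb Z$ and $s=j/2$, we have $e^{2st-2s^2}\simeq1/\varphi(t)$ on $[j,j+1]$. Hence
$$E\int_j^{j+1}(\tilde\ell-\varphi)^2/\varphi\lesssim1/n .$$
Sum over $|j|\le T_n+1$. Outside $[-T_n,T_n]$ the density $\tilde\ell$ vanishes, and the mass of $\varphi$ is at most $1/n$. This gives the first claim.

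If $\nu<D$, Fourier inversion gives $E\sup_{[j,j+1]}|\tilde\ell-\varphi|/\sqrt\varphi\lesssim n^{-1/2}$. The second claim follows because $\varphi(T_n)=n^{-1-o(1)}$. ∎

Now let $K$ be a continuous stationary covariance on $\mathbb R$. Its RKHS $\mathcal H$ is invariant under translations and reflection. Define
$$\kappa=\sup\big\{h(0)^2:\ \|h\|^2_{L^2(-1,1)}+n^{-1}\|h\|_{\mathcal H}^2\le1\big\}.$$
Let $h_0$ represent evaluation at zero for the corresponding inner product. Then
$$h(0)=\int_{-1}^1h_0h+\frac{\langle h_0,h\rangle_{\mathcal H}}n,\qquad h_0(0)=\kappa=\|h_0\|^2_{L^2(-1,1)}+\frac{\|h_0\|^2_{\mathcal H}}n.\tag{8}$$

**Lemma 10.** *There is a universal constant $C$ such that, with $\bar\kappa=\max(\kappa,2)$, every $f\in\mathcal H$ satisfies*
$$|f(0)|\le C\bar\kappa\log\bar\kappa\,\|f\|_{L^2(0,1/4)}+2\sqrt{\kappa/n}\,\|f\|_{\mathcal H}.$$
*The same holds with $(-1/4,0)$ in place of $(0,1/4)$.*

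*Proof.* Let $\sigma$ be the spectral measure of $K$. Integration against a finite measure $\eta$ is a functional on $\mathcal H$ of squared norm at most $\int|\hat\eta|^2d\sigma$, with equality for real $\eta$. By (8), the entire function $G(\lambda)=1-\int_{-1}^1h_0(t)e^{i\lambda t}dt$ satisfies
$$\int|G|^2\,d\sigma=\|h_0\|_{\mathcal H}^2/n^2\le\kappa/n.\tag{9}$$

*Step 1: a lower bound for $G$.* We find an integer $k\lesssim\bar\kappa\log\bar\kappa$ and real numbers $\lambda_1,\dots,\lambda_k$ with
$$|G(\lambda)|\ge\frac12\prod_{j=1}^k\min\Big(1,\frac{|\lambda-\lambda_j|}k\Big),\qquad\lambda\in\mathbb R.\tag{10}$$
Call an interval $[j,j+1]$, $j\in\mathbb Z$, bad if $|1-G|>1/2$ somewhere on it. The Sobolev embedding and Plancherel's theorem give
$$\sum_j\max_{[j,j+1]}|1-G|^2\lesssim\int_{\mathbb R}(|1-G|^2+|G'|^2)\lesssim\kappa .$$
So there are $O(\kappa)$ bad intervals, and (10) is trivial outside them.

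Let $[x,x+L]$ be a maximal run of bad intervals, so that $|G(x)|\ge1/2$. Since $|G(\zeta)|\le1+\sqrt{2\kappa}\,e^{|\operatorname{Im}\zeta|}$, Jensen's formula shows that $G$ has $O(L+\log\bar\kappa)$ zeros $\zeta_j$ in the disc $|\zeta-x|<2L$. Let $\mathcal B$ be their Blaschke product for this disc.

The function $G/\mathcal B$ has no zeros in the disc. Its modulus is at most $U=1+\sqrt{2\kappa}\,e^{2L}$ there, and at least $1/2$ at the centre. Harnack's inequality for $\log U-\log|G/\mathcal B|$ gives $|G/\mathcal B|\ge(2U)^{-3}\ge2^{-p}$ on the run, for an integer $p\lesssim L+\log\bar\kappa$.

On the run, each Blaschke factor has modulus at least $|\lambda-\operatorname{Re}\zeta_j|/(3L)$, and $1/2\ge|\lambda-x|/(3L)$. Collect, over all runs, the points $\operatorname{Re}\zeta_j$ and $p$ copies of $x$. Add arbitrary points until their number $k$ is at least $1$ and at least $3L$ for every run. This proves (10).

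*Step 2: an elementary filter.* The function $S(\lambda)=\int_0^13(1-t)^2e^{i\lambda t}dt$ satisfies
$$|1-S(\lambda)|\le\min(1,|\lambda|/4).\tag{11}$$
The second bound holds because the density $3(1-t)^2$ has mean $1/4$. For the first, it suffices to take $\lambda\ge4$. Put $s=1-\sin\lambda/\lambda$. Integration by parts gives $\operatorname{Re}S=6s/\lambda^2$ and $0\le\operatorname{Im}S\le3/\lambda$. Hence
$$\lambda^2(1-|1-S|^2)\ge12s-36s^2/\lambda^2-9 .$$
The right side is positive for $\lambda\in[4,6]$, where $s\in[1,5/4]$. It is also positive for $\lambda\ge6$, where $s\in[5/6,7/6]$.

*Step 3: a one-sided filter.* As in the Halász construction used in [11, 16], we multiply filters that vanish at the individual frequencies:
$$F(\lambda)=\prod_{j=1}^k\Big(1-S\Big(\frac{\lambda-\lambda_j}{4k}\Big)\Big).$$
By (10) and (11), $|F|\le\min(1,2|G|)$.

The $j$-th factor is the Fourier transform of a unit mass at zero minus the function $12k(1-4kt)^2e^{-i\lambda_jt}$ on $[0,1/(4k)]$. Therefore $F=1-\hat b$ for a bounded function $b$ supported in $[0,1/4]$. Moreover $b(0+)=12k^2$, since convolutions of two or more of these functions vanish at $0+$.

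From $|F|\le1$ we get $|\hat b|^2\le2\operatorname{Re}\hat b$. The right side is the Fourier transform of $b(t)+\overline{b(-t)}$, which tends to $12k^2$ as $t\to0$. Fourier inversion with the Fejér kernel thus gives $\|b\|_{L^2}^2\le12k^2$. Finally, by (9),
$$\Big|f(0)-\int bf\Big|\le\Big(\int|F|^2d\sigma\Big)^{1/2}\|f\|_{\mathcal H}\le2\sqrt{\kappa/n}\,\|f\|_{\mathcal H}.$$
The Cauchy–Schwarz inequality and reflection conclude the proof. ∎

### 4.4 Proof of Theorem 5 and Corollary 6

Denote the set in the theorem by $B_n$. We may assume $a,a'<1/2$. Indeed, decreasing an exponent enlarges $B_n$, and if $a'\geq1/2$ then (5) reduces the claim to the case $a=a'=2/5$.

Choose $c\in(1-2a,a')$ and $\delta\simeq n^{-2c}$ with $1/\delta\in\mathbb N$. Call the intervals $[j\delta,(j+1)\delta]$ cells. By Lemma 9, Poisson tail bounds and a union bound,
$$\mu(I)\le2n\delta,\qquad N(I)\preceq n\delta\qquad\text{for all cells }I.\tag{12}$$
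Fix data for which (12) and the bounds of Section 4.1 and Lemma 9 hold. The rest of the argument is deterministic, and its constants do not depend on the prior.

Suppose that some $\Pi\in\mathcal G$, with covariance $K$, gives $B_n$ posterior probability above $1/\log n$. Write $\mathbb E$ for posterior expectation, and set
$$\bar w(t)=\mathbb E\,w(t)\quad(t\in\mathbb R),\qquad\bar\rho=\mathbb E\,e^w,\qquad s(z)^2=\mathbb E\,(w(z)-w_0(z))^2,\qquad R=N-\bar\rho\mu .$$

*Step 1: from posterior probabilities to moments.* Since $l$ is concave, the posterior is a log-concave measure, and so are its linear images [5]. Every real log-concave variable $Y$ satisfies
$$\Pr\big(|Y|<t(EY^2)^{1/2}\big)\le C_0t,\qquad t>0,\tag{13}$$
with $C_0$ universal [6, Theorem 8]. Apply this to $w(z)-w_0(z)$ with $t=1/(2C_0\log n)$. For $j=1,2$, we obtain
$$\min(1,s(z))^j\preceq\mathbb E\big[1_{B_n}\min(1,|w(z)-w_0(z)|)^j\big].$$
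On the support of $\mu$, the quantity $\min(1,|w-w_0|)$ is $\preceq|\rho-\rho_0|$ and $\preceq|\sqrt\rho-\sqrt{\rho_0}|$. Also $|\{\ell<1/2\}|\preceq1/n$ by Lemma 9. Integrating in $z$ gives
$$\int_0^1\min(1,s)\preceq n^{-a},\qquad\int_0^1\min(1,s)^2\preceq n^{-2a'}.\tag{14}$$

For a cell $I$, put $\Lambda(w)=\int_Ie^wd\mu$. On $B_n$ we have $\Lambda\le2\int_I\rho_0\,d\mu+2n\Delta_H^2\preceq n\delta$. Let $Y$ be the sum of $\Lambda(w)$ and an independent standard exponential variable. With respect to $\Pi\otimes dy$, the posterior density of $(w,Y)$ is proportional to
$$1\{y\ge\Lambda(w)\}\,e^{-y+\Lambda(w)+l(w)}.$$
This is log-concave, because $\Lambda$ is convex and $\Lambda+l$ is concave. So (13) applies to $Y$ and yields $\mathbb E\Lambda\preceq n\delta$. Together with (12), this gives
$$\int\bar\rho\,d\mu\preceq n,\qquad|R|(I)\preceq n\delta\quad\text{for all cells }I.\tag{15}$$

*Step 2: the posterior spread bounds $\kappa$.* For $h\in\mathcal H$, let $U_h$ be the Gaussian linear functional of $W$ whose prior covariance with $W(t)$ is $h(t)$. Put
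$$S_h=U_h-\int h\,dN+\int he^w\,d\mu .$$
Gaussian integration by parts gives $\mathbb E[S_hF]=\mathbb E[\partial_hF]$. We use this for $F=1$, $F=w(t)-w_0(t)$ and $F=S_h$. All terms are integrable by Fernique's theorem. The first choice, with $h=K(\cdot-t)$, gives
$$\bar w(t)=c_0+\int K(t-z)\,R(dz),\qquad t\in\mathbb R.\tag{16}$$
The other two give the Cramér–Rao type bound
$$h(t)^2\le s(t)^2\Big(\|h\|_{\mathcal H}^2+\int h^2\bar\rho\,d\mu\Big),\qquad t\in(0,1).$$
Take $h=h_0(\cdot-t)$, so that the left side is $\kappa^2$. By (8) and (15), the integral of the bracket over $t\in(0,1)$ is $\preceq n\kappa$. Hence $s(t)^2\succeq\kappa/n$ on a set of measure at least $1/2$. The first bound in (14) now yields
$$\kappa\preceq n^{1-2a}.\tag{17}$$

*Step 3: the posterior mean must vary near the endpoint.* Let $g(t)=\bar w(t+\delta)-\bar w(t)$ and $J=[-2\delta,1+\delta]$. Define
$$X=\max_{\text{cells }I\subset J}\Big(\frac1\delta\int_Ig^2\Big)^{1/2}.$$
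For $t\in[\delta,2\delta]$, the mean value theorem, Mills' ratio and Condition 2 give $|w_0(t+\delta)-w_0(t)|\succeq1$. Also $|\bar w-w_0|\le s$. By (14), the mean of $\min(1,s)^2$ over any cell in $[0,1]$ is $\preceq n^{-2a'}/\delta$, a negative power of $n$. Therefore
$$X\succeq1.\tag{18}$$

On the other hand, $|w_0'|\lesssim1/q$ and (14) give $\int_J\min(1,g^2)\lesssim\delta$. The set $E=\{t\in J:|g(t)|>1\}$ thus has $|E|\lesssim\delta$, and $\|g\|_{L^2(J\setminus E)}\lesssim\sqrt\delta$. For every cell $I'\subset J$,
$$\|g\|_{L^1(E\cap I')}\le|E\cap I'|^{1/2}\sqrt\delta\,X.\tag{19}$$
Summing over the $O(1/\delta)$ cells, by the Cauchy–Schwarz inequality,
$$\|g\|_{L^1(J)}\lesssim\sqrt\delta\,(1+X).\tag{20}$$

*Step 4: it cannot do so.* Let $I$ be a cell attaining $X$. Assume that its midpoint is at most $1/2$; otherwise use the reflected form of Lemma 10 below. Put
$$\chi=\frac{g1_I}{\|g\|_{L^2(I)}},\qquad f(t)=\int\chi(y)g(y+t)\,dy .$$
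Then $f\in\mathcal H$ by (16), and $f(0)=\sqrt\delta\,X$.

For $t\in(0,1/4)$, only values of $g$ on $J$ enter $f(t)$. Split $g$ into $g1_{J\setminus E}$ and the pieces $g1_{E\cap I'}$, and use Young's inequality. The first part contributes at most $\|\chi\|_{L^1}\|g\|_{L^2(J\setminus E)}\lesssim\delta$ to the $L^2$ norm of $f$. The contribution of each piece has $L^2$ norm bounded by (19), and is supported in $I'-I$. Almost every point lies in at most two of these supports. Consequently
$$\|f\|_{L^2(0,1/4)}\lesssim\delta+\sqrt{|E|\delta}\,X\lesssim\delta(1+X).\tag{21}$$

By (16), $g=K*R_1$, where $R_1$ is the difference between the translate of $R$ by $-\delta$ and $R$ itself. This measure is supported in $[-\delta,1]$. The reproducing property gives
$$\|f\|_{\mathcal H}^2=\iint\psi(u)\,g(z+u)\,du\,R_1(dz),\qquad\psi(u)=\int\chi(y)\chi(y+u)\,dy .$$
Since $|\psi|\le1_{[-\delta,\delta]}$, the bounds (15) and (20) imply
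$$\|f\|_{\mathcal H}^2\preceq n\delta\,\|g\|_{L^1(J)}\lesssim n\delta^{3/2}(1+X).\tag{22}$$

Insert (17), (21) and (22) in Lemma 10, and divide by $\sqrt\delta$. With $\vartheta=n^{1-2a}\sqrt\delta$, we obtain
$$X\preceq\vartheta(1+X)+\sqrt{\vartheta(1+X)} .$$
As $c>1-2a$, the number $\vartheta$ decays as a power of $n$. Since $X$ is finite, it follows that $X\preceq\sqrt\vartheta$. This contradicts (18) for all large $n$, and proves Theorem 5.

For Corollary 6, note that the bound holds simultaneously over $\mathcal G$, and that the posterior of a mixture is a mixture of posteriors. By (5), we may apply the theorem with $a'=a/2$ when $a>2/5$. When $a'>1/3$, we may apply it with any $a\in(1/3,a')$. The last claim follows from $\Delta_1(\rho)\le\|\ell\|_\infty\|\rho-\rho_0\|_{L^1}$ and Lemma 9. ∎

### 4.5 Proof of Theorem 7

Let $M=\lceil n^\theta\rceil$. Then $M^{-3}\le M/n$, and $M^3/n$ decays as a power of $n$. Write $\mathcal P_m$ for the polynomials of degree at most $m$, and $\|\cdot\|_n$ for the norm of $L^2(\mu/n)$. We first analyse a flat prior on $\mathcal P_m$, and then approximate it within $\mathcal G$.

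*Step 1: polynomial approximation.* The even periodic function $f(\omega)=w_{0,M^{-2}}(\sin^2(\omega/2))$ satisfies $|f''(\omega)|\lesssim(|\sin\omega|+1/M)^{-2}$. Convolve it with a Jackson kernel of degree at most $M$, that is, an even probability kernel which we may take to be $\lesssim M(1+M|u|)^{-6}$ on $[-\pi,\pi]$.

A shift by at most $|u|$ changes the bound on $f''$ by a factor of at most $(1+M|u|)^2$. By Taylor's formula, the convolution therefore differs from $f$ by $O((1+M|\sin\omega|)^{-2})$. It corresponds to a polynomial $p\in\mathcal P_M$ in $z=\sin^2(\omega/2)$. By (6),
$$\|p\|_\infty\lesssim\sqrt{\log n},\qquad|p-w_0|\lesssim\log\big(1+1/(M^2q)\big).$$
Integration and Markov's inequality give
$$\|p-w_0\|_n\preceq M^{-1},\qquad\|\sqrt q\,(p-w_0)\|_n\preceq M^{-2},\qquad\|(q+1/M)^{-1/2}\|_n\preceq1.\tag{23}$$

*Step 2: maximum likelihood.* Expansion in Legendre polynomials gives $\|P\|_\infty\le(3M+1)\|P\|_{L^2}$ for $P\in\mathcal P_{3M}$. With Lemma 9, this shows that $\|P\|_n\simeq\|P\|_{L^2}$ on $\mathcal P_{3M}$. Expanding $P$ in an orthonormal basis for $\|\cdot\|_n$ and computing conditional variances, we also get, uniformly over $\mathcal P_{3M}$,
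$$\Big|\int P\,d\xi\Big|\preceq\sqrt{nM}\,\|P\|_n.\tag{24}$$

Fix $\gamma>0$ and let $\|P\|_n=n^\gamma/M$, so that $\|P\|_\infty\lesssim n^\gamma$. By (3) and (23),
$$\int\rho_0\Psi(p+P-w_0)\,d\mu\succeq n^{1+\gamma}M^{-2},\qquad\int\rho_0\Psi(p-w_0)\,d\mu\preceq nM^{-2}.$$
The term (24) is $\preceq n^\gamma\sqrt{n/M}$, which is smaller than $n^{1+\gamma}M^{-2}$ by a power of $n$. Hence $l(p+P)<l(p)$, by (2).

By strict concavity, $l$ has a unique maximiser $\hat w_m$ over each $\mathcal P_m$ with $M\le m\le3M$. As $\gamma$ is arbitrary, $\|\hat w_m-p\|_n\preceq1/M$. Using (2) and (3) again, uniformly in $m$,
$$\|\hat w_m-p\|_\infty\preceq1,\qquad0\le l(\hat w_m)-l(p)\preceq nM^{-2},\qquad\Delta_H(e^{\hat w_m})\preceq M^{-1}.\tag{25}$$

*Step 3: a better bound in $L^1$.* The non-negative gains $\Gamma_m=l(\hat w_{m+2})-l(\hat w_{m-2})$, for $M+2\le m\le2M$, have sum $\preceq nM^{-2}$. Take expectations on the event where this holds. By the pigeonhole principle and Markov's inequality, some deterministic $m$ in this range has $\Gamma_m\preceq nM^{-3}$.

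Put $\hat w=\hat w_m$, $\hat R=N-e^{\hat w}\mu$ and $V(y)=\int e^{\hat w}\Psi(y)\,d\mu$. The measure $\hat R$ annihilates $\mathcal P_m$, and
$$l(\hat w+y)-l(\hat w)=\int y\,d\hat R-V(y).$$
For $y=\hat w_{m-2}-\hat w$, we have $V(qy)\le V(y)=l(\hat w)-l(\hat w_{m-2})$. Since $\hat w+qy\in\mathcal P_{m+2}$, it follows that $\int qy\,d\hat R\le\Gamma_m$.

Let $P=\hat w-p$. Then $qy+qP=q(\hat w_{m-2}-p)\in\mathcal P_m$, so $-\int qP\,d\hat R\le\Gamma_m$. Substitute $-\hat R=(e^{\hat w}-e^p)\mu+(e^p-\rho_0)\mu-\xi$. By (23) and (24),
$$Y:=\frac1n\int q\,e^pP(e^P-1)\,d\mu\preceq M^{-3}+\big(M^{-2}+\sqrt{M/n}\big)\|\sqrt q\,P\|_n .$$
Since $P(e^P-1)\ge P^2/(1+|P|)$, the first bound in (25) gives $\|\sqrt qP\|_n^2\preceq Y$. Therefore $Y\preceq M/n$.

Set $\zeta=e^{\hat w/2}-\sqrt{\rho_0}$. From $(e^{P/2}-1)^2\le P(e^P-1)$, (23) and (25), we obtain $\|(q+1/M)^{1/2}\zeta\|_n^2\preceq M/n$. The Cauchy–Schwarz inequality and the last bound in (23) now give
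$$\Delta_1(e^{\hat w})\le\frac1n\int\big(2\sqrt{\rho_0}\,|\zeta|+\zeta^2\big)\,d\mu\preceq\sqrt{M/n}.$$

*Step 4: the flat prior.* Under Lebesgue measure on $\mathcal P_m$, the posterior density of $y=w-\hat w$ is proportional to $e^{-V(y)}$. Convexity gives $V(y)\le\langle y,\nabla V(y)\rangle$. Integrating by parts, the posterior mean of $V$ is thus at most $m+1$. By (3), $n\|e^{w/2}-e^{\hat w/2}\|_n^2\le V(y)$. Hence this posterior concentrates on
$$\big\{\Delta_1<n^{o(1)}\sqrt{M/n},\ \ \Delta_H<n^{o(1)}/M\big\},\tag{26}$$
which is an open set of log-intensities in $C([0,1])$.

*Step 5: the flat limit.* For independent standard normal variables $g_j$, the process
$$W_\tau(z)=\tau^{-m-1/2}e^{-\tau^2z^2/2}\sum_{j\ge0}g_j\frac{(\tau z)^j}{\sqrt{j!}}$$
has covariance $\tau^{-2m-1}e^{-\tau^2(z-z')^2/2}$. Write $W_\tau=e^{-\tau^2z^2/2}(P+T_\tau)$, where $P\in\mathcal P_m$ collects the terms with $j\le m$. As $\tau\to0$, the coefficient variances of $P$ diverge, while $\|T_\tau\|_\infty\le\sqrt\tau\sum_{j>m}|g_j|/\sqrt{j!}\to0$.

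Fix $n$ and data for which $\hat w$ exists. Normalise the prior density of $P$ to equal one at the origin. With respect to Lebesgue measure times the law of $(g_j)_{j>m}$, the unnormalised posterior density of $(P,(g_j)_{j>m})$ then converges pointwise to $e^{l(P)}$.

Its integral over $(g_j)_{j>m}$ is log-concave in $P$, and has the same pointwise limit by dominated convergence. Log-concave functions converging to a positive integrable limit are eventually dominated by some $Ce^{-c|P|}$. So the normalising constants converge, and Scheffé's lemma gives convergence in total variation.

Since $\|W_\tau-P\|_\infty\to0$, the lower limit of the posterior mass of the open set (26) is at least its mass under the flat prior's posterior. By Fatou's lemma, we may choose a deterministic $\tau=\tau_n$ for which the expected posterior mass of (26) tends to one. ∎

### 4.6 Proof of Proposition 8

Put $\varepsilon_n=n^{-\alpha/(2\alpha+d)}$, and let $\|\cdot\|$ be the supremum norm on $[\phi(-T_n),\phi(T_n)]^d$, which contains the support of $\mu$. By (7), the set $\{\|w-w_0\|\le2\varepsilon_n\}$ has prior mass at least $e^{-Cn\varepsilon_n^2}$. As in Section 4.2, the integrated likelihood ratio is then at least $e^{-C'n\varepsilon_n^2}$. So, for $A$ large, the posterior concentrates on
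$$\{B^T\phi^{-1}+f:\ |B|\le A\sqrt n\,\varepsilon_n,\ f\in\mathcal F_A\}.$$
By the entropy bound for Sobolev balls, this set is covered by $e^{O(n\varepsilon_n^2)}$ sets of $\|\cdot\|$-diameter $O(\varepsilon_n)$.

Condition on $Z^{(n)}$. Suppose that one of these sets contains $\log\rho_1$ with $t:=\Delta_1(\rho_1)>M\varepsilon_n$. For $M$ large, every intensity $\rho$ in that set satisfies
$$\frac1n\int|\rho-\rho_1|\,d\mu\le C\varepsilon_n(1+t)\le t/8 .$$
On one of the sets $\{\rho_1>\rho_0\}$ and $\{\rho_1<\rho_0\}$, the expected counts under $\rho_0$ and $\rho_1$ differ by at least $nt/2$. Threshold the observed count at their midpoint. By Poisson tail bounds, this test has both error probabilities at most $\exp(-cnt^2/(1+t))\le\exp(-cM^2n\varepsilon_n^2/2)$, uniformly over the covering set. Combining these tests in the usual way [12, Chapter 8] proves the claim for $M$ large. ∎
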